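# Lower Bounds for Overrelaxation and Alternating-Direction Methods on General Mesh Regions

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper is concerned with the number of iterations required to solve the linear system

$$A_Ru=b \tag{1.1}$$

of the discrete Dirichlet problem in $d\ge2$ dimensions. Let $h=1/N$ be the mesh size. If lengths are measured in units of $h$, the interior mesh points of the unit cube form the set $Q=\{1,\dots,N-1\}^d$. For a function $u$ which vanishes outside $Q$ we put

$$(Au)(z)=u(z)-\frac1{2d}\sum_{|z'-z|=1}u(z'),\qquad z\in Q. \tag{1.2}$$

As in Young [1], a *region* is any nonempty subset $R$ of $Q$. If $M$ is a matrix indexed by $Q$, then $M_R$ is its principal submatrix indexed by $R$. We write $\bar u$ for the solution of (1.1), $\|u\|_A=(u^TA_Ru)^{1/2}$ for the energy norm, and $S(\cdot)$ for the spectral radius.

Young gave explicit parameters, depending only on $h$, with which the semi-iterative symmetric successive overrelaxation (SSOR) method reduces the error by a factor $\epsilon$ in $O(h^{-1/2}\log(1/\epsilon))$ steps on every plane region. He contrasted this with the Peaceman–Rachford alternating-direction method [2]. That method is far faster on rectangles, and he reported numerical evidence, but no proof, that it remains so on other regions. Two questions arise. Does the alternating-direction method keep its speed on all regions? Can any method of these kinds improve on $h^{-1/2}$ for all regions?

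Our first object is to show that the answer to the first question is no, and that the exponent $1/2$ cannot be lowered. We consider methods built from overrelaxation sweeps in the natural order or its reverse, solutions along mesh lines, and arbitrary linear operations. The coefficients may depend on $h$ and may change at every step, but they may not depend on the region. Put

$$\Lambda=\frac{N}{\log N}\quad(d=2),\qquad \Lambda=N\quad(d\ge3). \tag{1.3}$$

We prove that such a method needs at least $c\Lambda^{1/2}\log(1/\epsilon)$ sweeps to reduce the error by the factor $\epsilon$ on all regions. This holds for $h^2\le\epsilon\le\frac12$ if $d=2$, and for $e^{-1/h}\le\epsilon\le\frac12$ if $d\ge3$. In these ranges Young's method is therefore optimal in the class, up to a constant factor for $d\ge3$ and up to a factor of order $\sqrt{\log(1/h)}$ for $d=2$. In Section 4 we give weaker bounds in the plane, still powers of $1/h$, for other sweep directions and for adaptive acceleration such as the conjugate gradient method.

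Our second object is to treat Peaceman–Rachford parameters which are fitted to the region. For each fixed $m$ we construct a single plane region on which every cycle of $m$ parameters, taken from an interval containing the spectra of the line matrices, either fails to converge or has a reciprocal rate of convergence of order at least $h^{-1}$. On rectangles the order $h^{-1/m}$ is attainable. For $m\ge2$ and small $h$, the classical parameters diverge on our region.

All our regions have small holes. We claim nothing about a fixed smooth or simply connected domain, and we do not know whether the logarithm in (1.3) can be removed.

Semi-iteration was applied to the SSOR method by Sheldon [3], and the order $h^{-1/2}$ appears in the work of Habetler and Wachspress [4]. The classical theory of the Peaceman–Rachford method requires the two line matrices to commute, which essentially confines it to rectangles [5, 6]. Without commutativity, Pearcy [7] and Alefeld [8] gave sufficient conditions for convergence. Guilinger [9] treated convex regions under assumptions on the starting vector, and Widlund [10] treated variable coefficients on rectangles. Price and Varga [11] observed that divergence can occur in the noncommutative case. We know of no earlier lower bound of the present kind for the system (1.1). The known bounds for general matrices (see [12]) count matrix–vector products, and do not apply to sweeps.

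The proof uses the polynomial method of complexity theory. A Boolean function is averaged to obtain a polynomial in one variable, whose degree is then bounded from below. This device is due to Minsky and Papert [13]. It gives the square-root bound of Nisan and Szegedy [14] for the function OR, and Beals et al. [15] applied it to quantum algorithms. The new observation here is that, for suitably placed holes, a complete sweep is a polynomial of degree one in the variables which say where the holes are. We also use the classical relation between random traps and the number of points visited by a random walk (see [16]).

Throughout, $c$ and $C$ denote positive constants which depend only on $d$, and $N$ is assumed to be sufficiently large.

## 2. Sweep Methods

Vectors on $R$ are extended by zero to $Q$. We write $z'\le z$ if $z'_i\le z_i$ for all $i$. Let $M$ be a real matrix indexed by $Q$ whose principal submatrices are nonsingular, and which has one of the following forms:

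(a) $M(z,z')\ne0$ only if $z'\le z$;

(b) $M(z,z')\ne0$ only if $z'\ge z$;

(c) $M(z,z')\ne0$ only if $z-z'$ is parallel to one given coordinate axis.

The associated *sweep* is the matrix $W_R$ obtained by bordering $M_R^{-1}$ with zeros. For $M=I$ it is simply restriction to $R$. A *sweep method of length $n$* computes

$$v^{(0)}=b,\qquad v^{(j)}=W_R^{(j)}\sum_{i<j}C_{ji}v^{(i)},\qquad j=1,\dots,n, \tag{2.1}$$

and takes $v^{(n)}$ as its approximation to $\bar u$. The $C_{ji}$ are arbitrary real matrices indexed by $Q$. Neither they nor the matrices $M$ may depend on $R$ or $b$.

For example, write $A=I-L-U$, where $L$ couples $z$ to its neighbors $z'\le z$ and $U=L^T$. An SSOR step is

$$u\mapsto u+\omega(2-\omega)(I-\omega U_R)^{-1}(I-\omega L_R)^{-1}(b-A_Ru). \tag{2.2}$$

For $d=2$ write $4A=H+V$, where $H$ and $V$ have the stencil $(-1,2,-1)$ along rows and columns, respectively. A Peaceman–Rachford step with parameter $\rho>0$ is

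$$u\mapsto u+8\rho(\rho I+V_R)^{-1}(\rho I+H_R)^{-1}(b-A_Ru). \tag{2.3}$$

Each of these costs two sweeps, since $A_Ru$ is the restriction of $Au$ to $R$. Hence $k$ such steps from the starting vector zero form a sweep method of length $2k+1$. This remains true with any sequence of parameters and with any prescribed semi-iterative or second-degree acceleration.

The Jacobi, SOR, red–black and Douglas–Rachford iterations are also sweep methods. One may even take $C_{ji}=A^{-1}$, so that exact solutions on the whole cube are free. What is excluded is the computation of coefficients from the region, as in incomplete factorization or in multigrid methods with Galerkin coarse matrices.

We recall Young's bound, whose proof is the same in every dimension. We have $S(L_RU_R)\le\frac14$ and $A_R\ge(1-\cos\pi h)I$. For $0<\omega<2$, in the sense of quadratic forms,

$$\omega(2-\omega)A_R\le(I-\omega L_R)(I-\omega U_R)\le\omega A_R+(1-\omega/2)^2I.$$

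For $\omega=2/(1+2\sin(\pi h/2))$ it follows that the iteration matrix of (2.2), which is self-adjoint in the energy inner product, has its eigenvalues in $[0,1-ch]$. After $k$ steps of Chebyshev semi-iteration we therefore have, for every $R$ and $b$,

$$\|u-\bar u\|_A\le2\exp(-ckh^{1/2})\,\|\bar u\|_A. \tag{2.4}$$

We now describe the regions used for the lower bound. Let $o$ be a mesh point nearest to the center of $Q$, and put

$$\ell(z)=2(z_1-o_1)+\sum_{i=2}^d(z_i-o_i),$$

$$Z=\{z\in Q:|z-o|\le N/20\},\qquad \Gamma=\{z\in Z:\ell(z)=0\}. \tag{2.5}$$

Then $|\Gamma|\ge cN^{d-1}$. For $X\subset\Gamma$ let $R(X)=Q\setminus X$.

These regions are connected, since from any of their points one of the two rays parallel to the first axis avoids $X$. Each contains a cube of side about $N/3$, so that its smallest eigenvalue is of order $h^2$. For $d=2$, the extreme eigenvalues of $H_R$ and $V_R$, from which the classical parameters are computed, are exactly those for the square.

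LEMMA 2.1. *Let $x_a=1$ for $a\in X$ and $x_a=0$ for $a\in\Gamma\setminus X$. For every sweep, the entries of $W_{R(X)}$ are polynomials of degree at most one in the variables $x_a$.*

*Proof.* The coefficients of $\ell$ are positive, so no two distinct points $a,a'$ of $\Gamma$ satisfy $a\le a'$. In particular each mesh line contains at most one point of $\Gamma$. In case (c), $W_{R(X)}$ is block diagonal with one block for each line. Each block depends on at most one of the $x_a$, and any function of $x_a\in\{0,1\}$ is affine.

In case (a), we expand $M_R^{-1}$ in its finite Neumann series about the diagonal. This expresses $W_R(z,z')$ as a sum over strictly increasing chains from $z'$ to $z$ which lie in $R$, with weights determined by $M$ alone. A chain in $Q$ contains at most one point of $\Gamma$. Its contribution is its weight if it misses $\Gamma$, and its weight times $1-x_a$ if it contains $a\in\Gamma$. Case (b) is the same with the order reversed. ∎

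## 3. The Lower Bound

Let $\mathbf 1$ denote the vector of ones on the region under consideration. We prove

THEOREM 3.1. *There are constants $0<c_0\le1$ and $C_0$, depending only on $d$, with the following property. For every sweep method of length $1\le n\le c_0N^{d-1}\Lambda^{-1/2}$ there is a set $X\subset\Gamma$ such that, for $R=R(X)$ and $b=\mathbf 1$,*

$$\|v^{(n)}-\bar u\|\ge c_0\exp(-C_0n\Lambda^{-1/2})\,\|\bar u\|. \tag{3.1}$$

*Here $\|\cdot\|$ may be the energy norm, the Euclidean norm, the maximum norm, or the residual norm $\|A_R\,\cdot\,\|_2$.*

Let $X$ be a random set which contains each point of $\Gamma$ independently with probability $p$, and define

$$F(p)=\mathbb E\,\mathbf 1^TA_{R(X)}^{-1}\mathbf 1,\qquad 0\le p\le1. \tag{3.2}$$

By Lemma 2.1, a short sweep method which is accurate on all the regions $R(X)$ would give a polynomial of low degree which is close to $F$. We shall see that no such polynomial exists, because $F$ changes substantially on an interval of length of order $1/\Lambda$ at the origin.

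Let $\zeta_0,\zeta_1,\dots$ be simple random walk and let $\tau$ be its exit time from $Q$. Let $Y_t$ be the number of distinct points of $\Gamma$ among $\zeta_0,\dots,\zeta_t$. The series $A_R^{-1}=\sum_t(I-A_R)^t$ is a sum over paths in $R$, and a path in $Q$ avoids $X$ with probability $(1-p)^{Y_t}$. Therefore

$$F(p)=\sum_{y\ge0}w_y(1-p)^y,\qquad w_y=\sum_{z\in Q}\sum_{t\ge0}\Pr\nolimits_z(t<\tau,\ Y_t=y)\ge0. \tag{3.3}$$

LEMMA 3.2. *For integers $1\le y\le|\Gamma|/2$ we have $\sum_{y'\ge y}w_{y'}\ge cN^{d+2}e^{-Cy/\Lambda}$.*

*Proof.* Let $g(z,a)=A^{-1}(z,a)$ be the expected number of visits to $a$ before time $\tau$, starting from $z$. We use the standard estimates

$$g(z,a)\ge cN^{2-d},\qquad cN/\Lambda\le g(a,a)\le CN/\Lambda,\qquad z,a\in Z. \tag{3.4}$$

They follow from the estimates for the Green's function of a ball [17, Sections 1.5 and 1.6], on comparing $Q$ with the balls of radii $N/4$ and $dN$ about $a$. We also have

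$$\sum_{a\in\Gamma}g(z,a)\le(d+1)N,\qquad z\in Q. \tag{3.5}$$

Indeed, $|\ell(\zeta_t)|$ is a submartingale which increases by at least one after each visit to $\Gamma$, and it is at most $(d+1)N$ up to time $\tau$.

For $\Gamma'\subset\Gamma$ let $Y'$ be the number of distinct points of $\Gamma'$ visited before time $\tau$. Then

$$\mathbb E_zY'=\sum_{a\in\Gamma'}\frac{g(z,a)}{g(a,a)}.$$

By (3.4) and (3.5), this is always at most $C_1\Lambda$. It is at least $c_1\Lambda$ if $z\in Z$ and $|\Gamma'|\ge|\Gamma|/2$. Put $r=\lfloor c_1\Lambda/2\rfloor$. The strong Markov property, applied when the $r$th point is found, gives

$$\mathbb E_zY'\le r+C_1\Lambda\Pr\nolimits_z(Y'\ge r).$$

Thus $\Pr_z(Y'\ge r)\ge\delta:=c_1/(2C_1)$ whenever $z\in Z$ and $|\Gamma'|\ge|\Gamma|/2$.

Let $\sigma_y$ be the first time at which $Y_t=y$. At each such time the walk is in $\Gamma\subset Z$. We apply the last estimate at the times $0,\sigma_r,\sigma_{2r},\dots$, taking for $\Gamma'$ the points not yet visited. This gives

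$$\Pr\nolimits_z(\sigma_y<\tau)\ge\delta^{\lceil y/r\rceil}\ge ce^{-Cy/\Lambda},\qquad z\in Z,\quad y\le|\Gamma|/2.$$

For $a\in\Gamma$ we have $\mathbb E_a\tau\ge\sum_{z\in Z}g(a,z)\ge cN^2$ by (3.4). Consequently

$$\sum_{y'\ge y}w_{y'}=\sum_{z\in Q}\mathbb E_z[\tau-\sigma_y;\ \sigma_y<\tau]\ge c|Z|N^2e^{-Cy/\Lambda},$$

and $|Z|\ge cN^d$. ∎

LEMMA 3.3. *If $1\le D\le cN^{d-1}\Lambda^{-1/2}$, then every polynomial $q$ of degree at most $D$ satisfies*

$$\max_{0\le p\le1}|F(p)-q(p)|\ge cN^{d+2}\exp(-CD\Lambda^{-1/2}). \tag{3.6}$$

*Proof.* Put $p=\sin^2(\theta/2)$. Then $q$ becomes a trigonometric polynomial of degree at most $D$, while

$$(1-p)^y=\sum_k\Pr(\xi_y=k)\,e^{\mathrm ik\theta}, \tag{3.7}$$

where $\xi_y+y$ has the binomial distribution with parameters $2y$ and $\frac12$.

Let $\Phi_D$ be the Fejér kernel with coefficients $\max(0,1-|k|/D)$. The de la Vallée Poussin kernel $2\Phi_{2D}-\Phi_D$ has $L^1$ norm at most $3$. Its coefficients $\eta_k$ lie in $[0,1]$, equal one for $|k|\le D$, and vanish for $|k|\ge2D$. The functional

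$$f\mapsto\sum_k(1-\eta_k)\hat f(k)$$

thus has norm at most $4$ with respect to the maximum norm, and it annihilates $q$. By (3.3) and (3.7),

$$4\max|F-q|\ge\sum_{y'}w_{y'}\Pr(|\xi_{y'}|\ge2D). \tag{3.8}$$

If $y'\ge y$, then $\xi_{y'}$ is distributed as $\xi_y$ plus an independent symmetric variable. Hence, for $y'\ge y\ge8D$,

$$\Pr(|\xi_{y'}|\ge2D)=2\Pr(\xi_{y'}\ge2D)\ge\Pr(\xi_y\ge2D)\ge ce^{-CD^2/y}.$$

The last step follows on summing the bound $\Pr(\xi_y=k)\ge cy^{-1/2}e^{-Ck^2/y}$, given by Stirling's formula for $|k|\le y/2$, over $2D\le k\le2D+\frac14\sqrt y$.

Now choose $y=\lceil8D\Lambda^{1/2}\rceil$. The hypothesis on $D$ ensures that $y\le|\Gamma|/2$. Both $D^2/y$ and $y/\Lambda$ are at most $CD\Lambda^{-1/2}$, so (3.8) and Lemma 3.2 give (3.6). ∎

*Proof of Theorem 3.1.* The vector $v^{(0)}$ is affine in the $x_a$. By (2.1) and Lemma 2.1, $\mathbf 1^Tv^{(n)}$ is a polynomial of degree at most $n+1$ in these variables. A monomial which involves $k$ distinct variables has expectation $p^k$. Therefore

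$$q(p)=\mathbb E\,\mathbf 1^Tv^{(n)}$$

is a polynomial of degree at most $n+1$.

Suppose that $e=v^{(n)}-\bar u$ satisfies $\|e\|\le\epsilon\|\bar u\|$ for every $X$. We have $0\le\bar u(z)\le\mathbb E_z\tau\le CN^2$, and hence $\|\bar u\|_A^2=\mathbf 1^T\bar u\le CN^{d+2}$. Moreover $|\mathbf 1^Te|=|\bar u^TA_Re|$ is bounded by each of

$$\|\bar u\|_A\|e\|_A,\qquad N^{d/2}\|e\|_2,\qquad N^d\|e\|_\infty,\qquad\|\bar u\|_2\|A_Re\|_2.$$

For each of the four norms we conclude that

$$|\mathbf 1^Te|\le C\epsilon N^{d+2}. \tag{3.9}$$

Averaging over $X$ gives $\max|F-q|\le C\epsilon N^{d+2}$. Lemma 3.3 with $D=n+1$ now yields (3.1). ∎

Let $n(h,\epsilon)$ be the least length of a sweep method for which $\|v^{(n)}-\bar u\|_A\le\epsilon\|\bar u\|_A$ for all regions and all $b$.

COROLLARY 3.4. *If $d\ge3$ and $e^{-1/h}\le\epsilon\le\frac12$, then*

$$c\,h^{-1/2}\log(1/\epsilon)\le n(h,\epsilon)\le C\,h^{-1/2}\log(1/\epsilon).$$

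*If $d=2$ and $h^2\le\epsilon\le\frac12$, then*

$$\frac{c\,h^{-1/2}}{\sqrt{\log(1/h)}}\log(1/\epsilon)\le n(h,\epsilon)\le C\,h^{-1/2}\log(1/\epsilon).$$

*Proof.* The upper bounds follow from (2.4). For the lower bounds, fix an integer $k\ge1$ with $2^{-k/2}\le c_0$. Apply a method of length $n$ and accuracy $\epsilon$ a total of $k$ times, each time to the current residual. The result is a method of length $n'\le3kn$ and accuracy $\epsilon^k\le c_0\epsilon^{k/2}$.

By Theorem 3.1, either $C_0n'\Lambda^{-1/2}\ge\frac k2\log(1/\epsilon)$ or $n'>c_0N^{d-1}\Lambda^{-1/2}$. In the stated ranges $N^{d-1}/\Lambda\ge\frac12\log(1/\epsilon)$. In both cases, therefore, $n\ge c\Lambda^{1/2}\log(1/\epsilon)$. ∎

In particular, let any sequence of Peaceman–Rachford parameters be given, with or without a prescribed semi-iteration, and let $k\le c\sqrt{N/\log N}$. Then there is a square with at most $N$ mesh points removed on which the relative error after $k$ steps is still at least an absolute constant. On the intact square, $O(\log N)$ well-chosen steps reduce the error by any fixed factor.

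## 4. Other Sweep Directions and Adaptive Acceleration

From now on $d=2$. We consider two natural ways in which one might hope to escape Theorem 3.1.

The first is to vary the direction of the sweeps. Consider the following eight random walks. Four of them take one prescribed horizontal unit step or one prescribed vertical unit step, each with probability $\frac12$. The other four take one prescribed unit step with probability $\frac12$, and each of the two perpendicular unit steps with probability $\frac14$.

We call $W_R$ a *directed sweep* if it is associated with $M=I-J$, where $J$ is nonnegative and is bounded entrywise by the transition matrix of one of these walks. For $0<\omega\le2$, this includes the point SOR sweeps from all four corners and the line SOR sweeps from all four sides.

THEOREM 4.1. *There is an absolute constant $\epsilon_1>0$, and for each $k\ge1$ a constant $c_k>0$, with the following property. Consider a method (2.1) in which directed sweeps are also allowed. Suppose that, for every $R$, the entries of the $C_{ji}$ and of the $W_R^{(j)}$ are at most $N^k$ in modulus. If*

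$$1\le n\le c_kN^{1/2}(\log N)^{-3/2},$$

*then for some $R(X)$, with $b=\mathbf 1$, we have $\|v^{(n)}-\bar u\|_A\ge\epsilon_1\|\bar u\|_A$.*

*Proof.* Every matrix-valued function of $X$ has a unique expansion

$$f(X)=\sum_{Y\subset\Gamma}f_Y\prod_{a\in Y}(1-x_a).$$

For $\vartheta>1$ put $|f|_\vartheta=\sum_Y\vartheta^{|Y|}\|f_Y\|$, where $\|f_Y\|$ is the sum of the moduli of the entries. This norm is submultiplicative, because $(1-x_a)^2=1-x_a$.

For each of the eight walks, $\ell(\zeta_t)$ is a one-dimensional walk with nonzero drift. The total number $\mu$ of its visits to zero therefore has a geometric tail, uniformly in the starting point. Fix an absolute constant $\vartheta>1$ for which $\mathbb E_z\vartheta^{2\mu}\le C$. The drift also gives $\mathbb E_z\tau^2\le CN^2$. Expanding a directed sweep as a sum over paths, and using Schwarz's inequality, we find

$$|W|_\vartheta\le\sum_{z\in Q}\mathbb E_z[\tau\vartheta^\mu]\le CN^3.$$

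For a sweep of type (a), (b) or (c), Lemma 2.1 gives $|W|_\vartheta\le N^{k+C}$. Induction in (2.1) now shows that $f=\mathbf 1^Tv^{(n)}$ satisfies $|f|_\vartheta\le N^{C_kn}$, with $C_k$ depending only on $k$.

We have $\mathbb Ef=\sum_Yf_Y(1-p)^{|Y|}$. Take $D=\lceil C_kn\log N/\log\vartheta\rceil$. The terms with $|Y|>D$ contribute at most $\vartheta^{-D}|f|_\vartheta\le1$, and the remaining terms form a polynomial $q$ of degree at most $D$. If the relative error is at most $\epsilon$ for all $X$, then (3.9) gives

$$\max|F-q|\le C\epsilon N^4+1.$$

For $c_k$ small we have $D\le\Lambda^{1/2}$, and Lemma 3.3 shows that $\epsilon$ is bounded below by an absolute constant. ∎

The second possibility is to compute the acceleration coefficients from the data. Let $B_Rb$ be the result of a cycle of $m$ steps of the forms (2.2) and (2.3), with any prescribed parameters and starting vector zero. Every semi-iterative method based on this cycle, including the conjugate gradient and minimal residual methods, produces after $n$ cycles a vector in

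$$\mathcal K_n=\operatorname{span}\{(B_RA_R)^jB_Rb:\ 0\le j<n\}.$$

Put $\epsilon_0=c_0e^{-C_0}$.

THEOREM 4.2. *For any such cycle, and any integer $n$ with*

$$1\le n\le\Big(\frac N{64m^2\log N}\Big)^{2/5},$$

*there are a region $R$, possibly disconnected, and a vector $b\ne0$ such that $\|u-\bar u\|_A\ge\epsilon_0\|\bar u\|_A$ for every $u\in\mathcal K_n$.*

*Proof.* Let $N'=\lfloor N/\lceil\sqrt{n+1}\,\rceil\rfloor$, so that $N'\ge N/(4\sqrt n)$. Then $Q$ contains $n+1$ mutually nonadjacent translates of $Q'=\{1,\dots,N'-1\}^2$. The hypothesis gives $4mn\le(N'/\log N')^{1/2}$.

For a region $R\subset Q'$ and $\gamma\in\mathbb R^n$, put $\bar u_R=A_R^{-1}\mathbf 1$ and

$$\psi_R(\gamma)=\Big\|\bar u_R-\sum_{j<n}\gamma_j(B_RA_R)^jB_R\mathbf 1\Big\|_A^2\Big/\|\bar u_R\|_A^2.$$

This is a convex function of $\gamma$. For fixed $\gamma$ the sum is produced by a sweep method of length at most $4mn$. By Theorem 3.1, applied with $N'$ in place of $N$, the finitely many convex sets $\{\psi_R<\epsilon_0^2\}$ have no common point. By Helly's theorem [18, Theorem 21.6], there are regions $R_0,\dots,R_n$ for which these sets already have no common point.

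Now if finitely many convex functions on $\mathbb R^n$ are never all negative at one point, then some convex combination of them is everywhere nonnegative [18, Theorem 21.1]. Thus there are $\alpha_i\ge0$ with $\sum\alpha_i=1$ and

$$\sum_i\alpha_i\psi_{R_i}(\gamma)\ge\epsilon_0^2\qquad\text{for all }\gamma. \tag{4.1}$$

Place the $R_i$ in the $n+1$ translates of $Q'$, let $R$ be their union, and let $b=\alpha_i^{1/2}\mathbf 1/\|\bar u_{R_i}\|_A$ on the copy of $R_i$. The matrices $A_R$ and $B_R$ are the direct sums of the $A_{R_i}$ and the $B_{R_i}$. Hence $\|\bar u\|_A=1$, and the left member of (4.1) is the squared error of the general element of $\mathcal K_n$. ∎

## 5. The Peaceman–Rachford Method with $m$ Parameters

The preceding results concern the error after finitely many steps, and the region is chosen after the basic parameters. When the number of parameters is fixed, Lemma 2.1 has a periodic analog which controls the spectral radius on one region for all parameters at once.

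The iteration matrix of (2.3) is

$$T_\rho=(\rho I+V_R)^{-1}(\rho I-H_R)(\rho I+H_R)^{-1}(\rho I-V_R).$$

A cycle has the matrix $T=T_{\rho_m}\cdots T_{\rho_1}$. We take the parameters from the interval $[h^2,4]$, which contains the eigenvalues of $H_R$ and $V_R$ for every region. Let $\rho_{\max}$ and $\rho_{\min}$ be the largest and smallest parameters.

THEOREM 5.1. *For each $m\ge1$ there is a constant $K=K(m)$ with the following property. For every $h\le1/K$ there is a region $R$, a union of $4^m$ separate squares with holes, such that for all $\rho_1,\dots,\rho_m\in[h^2,4]$*

$$S(T)\ge1-Kh. \tag{5.1}$$

*Moreover, if $\rho_{\max}/\rho_{\min}>K$, then*

$$S(T)\ge K^{-1}\rho_{\max}/\rho_{\min}>1. \tag{5.2}$$

*Proof.* In this proof $c_m$ and $C_m$ are positive constants depending only on $m$. Put

$$s=2m,\qquad P=2s+1,\qquad\nu=\lfloor N/(2^mP)\rfloor,\qquad N'=\nu P,\qquad\phi=\pi/\nu.$$

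For $K$ large we have $\nu\ge6s$ and $N'\ge2^{-m-1}N$.

For $x\in\{0,1\}^s$ let $\Omega_x$ be obtained from $\mathbb Z^2$ by removing, for each $a\in\{1,\dots,s\}$ with $x_a=1$, all points whose two coordinates are each congruent to $a$ or $-a$ modulo $P$. Let $R_x=\Omega_x\cap\{1,\dots,N'-1\}^2$. We take for $R$ a union of mutually nonadjacent translates of the $4^m$ sets $R_x$. Then $T$ is the direct sum of the corresponding matrices for the $R_x$.

We first pass to a periodic problem. Let $\mathcal B$ be the space of complex functions on $\mathbb Z^2$ with

$$u(j+P,k)=u(j,k+P)=e^{\mathrm i\phi}u(j,k).$$

We identify it with $\mathbb C^{P^2}$ by means of the values on $\{-s,\dots,s\}^2$. Let $\mathcal B_x$ be the subspace of functions vanishing outside $\Omega_x$, and let $H_x,V_x$ be the compressions to $\mathcal B_x$ of the two second differences. For $u\in\mathcal B_x$, the function

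$$u(j,k)-u(-j,k)-u(j,-k)+u(-j,-k)$$

vanishes on the lines $j=0,N'$ and $k=0,N'$. It is odd and $2N'$-periodic in each variable, so it is determined by its restriction to $R_x$. It is nonzero if $u\neq0$, because its four terms have distinct pairs of multipliers $(e^{\pm\mathrm i\phi},e^{\pm\mathrm i\phi})$. Since $\Omega_x$ is invariant under both reflections, we have an injective map which intertwines $H_x,V_x$ with $H_{R_x},V_{R_x}$. Thus every eigenvalue of the cycle on $\mathcal B_x$ is an eigenvalue of $T$.

Let $G_j^H(x)$ and $G_j^V(x)$ be $(\rho_jI+H_x)^{-1}$ and $(\rho_jI+V_x)^{-1}$, bordered by zeros. With indices taken modulo $m$, and factors ordered as in $T$, define on $\mathcal B$

$$\Psi(x)=\prod_{j=m}^{1}\big(2\rho_jG_j^H(x)-I\big)\big((\rho_j+\rho_{j-1})G_{j-1}^V(x)-I\big). \tag{5.3}$$

On $\mathcal B_x$ this is the matrix of the cycle conjugated by $\rho_mI+V_x$. On the orthogonal complement of $\mathcal B_x$ it is the identity. Therefore

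$$|\operatorname{tr}\Psi(x)|\le P^2\max(1,S(T)). \tag{5.4}$$

Only the rows $k=\pm a$ of the cell are affected by $x_a$, and no other variable affects them. Hence

$$G_j^H(x)=G_j^H(0)-\sum_{a=1}^sx_a\Delta_{j,a}^H,$$

where $\Delta^H_{j,a}$ has one block for each of these two rows and vanishes elsewhere. The same holds for $V$, with columns in place of rows.

The product (5.3) has exactly $s$ affine factors. In the alternating sum over $x$, the only monomials which survive are those containing all $s$ variables. Thus

$$\sum_x(-1)^{x_1+\dots+x_s}\operatorname{tr}\Psi(x)=\Big(\prod_j2\rho_j(\rho_j+\rho_{j-1})\Big)\sum\operatorname{tr}\prod_{j=m}^1\Delta^H_{j,a_j}\Delta^V_{j-1,a'_j}, \tag{5.5}$$

where the last sum is over all arrangements $(a_1,a_1',\dots,a_m,a_m')$ of $1,\dots,s$.

We show that there is little cancellation in this sum. Fix $\rho=\rho_j$ and consider a single row. Define $\kappa$ by $2\cosh\kappa=2+\rho$, so that $0<\kappa<2$. Suppose that

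$$(2+\rho)f(t)=f(t-1)+f(t+1)\qquad\text{for }t_0<t<t_1,$$

where $0<t_1-t_0\le P$. Solving in hyperbolic functions gives, for $t_0\le t\le t_1$,

$$f(t)=\alpha f(t_0)+\beta f(t_1),\qquad\alpha,\beta\ge0,\qquad\alpha+\beta\ge\frac1{\cosh(\kappa P/2)}\ge e^{-P}. \tag{5.6}$$

Let $g(t-t')$ be the Green's function of the row without holes, so that $g(t+P)=e^{\mathrm i\phi}g(t)$. Its Fourier expansion gives

$$g(0)=\frac1P\sum_{l=0}^{P-1}\frac1{\rho+2-2\cos((\phi+2\pi l)/P)}\ge\frac1{P(\rho+(\pi/N')^2)}\ge\frac{c_m}\rho,$$

since $\rho\ge h^2$.

An entry $\Delta(t,t')$ of the block belonging to this row is the difference of the Green's functions without and with holes. As a function of $t$, it satisfies the homogeneous equation between the holes, and it equals $g(t-t')$ at the holes. We apply (5.6) first between consecutive holes, and then to $g$ between consecutive multiples of $P$. For $|t|,|t'|\le s$ this gives

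$$\Delta(t,t')=g(0)\sum_{|n|\le2}\beta_ne^{\mathrm in\phi},\qquad\beta_n\ge0,\qquad\sum\beta_n\ge e^{-2P}.$$

Every entry of the block thus has argument at most $2\phi$ in absolute value, and modulus at least $c_m/\rho$. The same is true for columns.

Now expand the traces in (5.5) as sums of products of $s$ entries. Each nonzero product has argument at most $2s\phi\le\pi/3$ in absolute value, and modulus at least $c_m\prod_j(\rho_j\rho_{j-1})^{-1}$. At least one product is nonzero, since every row of the cell meets every column. So the modulus of (5.5) is at least

$$c_m\prod_j\Big(1+\frac{\rho_j}{\rho_{j-1}}\Big)\ge c_m\frac{\rho_{\max}}{\rho_{\min}}.$$

For the last inequality, retain only the factors met in going around the cycle from $\rho_{\min}$ to $\rho_{\max}$. Together with (5.4) this gives

$$\max(1,S(T))\ge c_m\,\rho_{\max}/\rho_{\min}, \tag{5.7}$$

which proves (5.2).

In proving (5.1) we may assume $S(T)<1$. Then $\rho_{\max}\le C_m\rho_{\min}$ by (5.7). The component with $x=0$ is an intact square. For each eigenvalue $\lambda$ of its one-dimensional second difference, $T$ has the eigenvalue

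$$\prod_j\Big(\frac{\rho_j-\lambda}{\rho_j+\lambda}\Big)^2\ge1-4\sum_j\min\Big(\frac\lambda{\rho_j},\frac{\rho_j}\lambda\Big).$$

The smallest $\lambda$ is at most $C_mh^2$, and the largest is at least $2$. Consequently

$$1-S(T)\le C_m\min\big(h^2/\rho_{\min},\ \rho_{\max}\big)\le C_mh\,(\rho_{\max}/\rho_{\min})^{1/2}\le C_mh.$$

This proves (5.1). ∎

The order in (5.1) is exact, since a single parameter of order $h$ gives $S(T)\le1-ch$ on every region [6].

As an example, let $\lambda_-$ and $\lambda_+$ be the extreme eigenvalues of $H$, and take the classical parameters

$$\rho_j=\lambda_+(\lambda_-/\lambda_+)^{(2j-1)/(2m)},\qquad j=1,\dots,m,$$

with $m\ge2$ fixed. On the square they give a reciprocal rate of convergence $O(h^{-1/m})$ [6]. On the region of Theorem 5.1 they give $S(T)\ge c_mh^{-2(m-1)/m}$ for small $h$, so that the iteration diverges. No other choice of $m$ parameters in $[h^2,4]$ improves on the order $h^{-1}$ there, whereas Young's accelerated SSOR method achieves the order $h^{-1/2}$.

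## References

1. D. M. YOUNG, Second-degree iterative methods for the solution of large linear systems, *J. Approx. Theory* **5** (1972), 137–148.
2. D. W. PEACEMAN AND H. H. RACHFORD, JR., The numerical solution of parabolic and elliptic differential equations, *J. Soc. Indust. Appl. Math.* **3** (1955), 28–41.
3. J. SHELDON, On the numerical solution of elliptic difference equations, *Math. Tables Aids Comput.* **9** (1955), 101–112.
4. G. J. HABETLER AND E. L. WACHSPRESS, Symmetric successive overrelaxation in solving diffusion difference equations, *Math. Comp.* **15** (1961), 356–362.
5. G. BIRKHOFF AND R. S. VARGA, Implicit alternating direction methods, *Trans. Amer. Math. Soc.* **92** (1959), 13–24.
6. G. BIRKHOFF, R. S. VARGA, AND D. YOUNG, Alternating direction implicit methods, *in* "Advances in Computers," Vol. 3, pp. 189–273, Academic Press, New York, 1962.
7. C. PEARCY, On convergence of alternating direction procedures, *Numer. Math.* **4** (1962), 172–176.
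8. G. ALEFELD, Zur Konvergenz des Peaceman–Rachford-Verfahrens, *Numer. Math.* **26** (1976), 409–419.
9. W. H. GUILINGER, JR., The Peaceman–Rachford method for small mesh increments, *J. Math. Anal. Appl.* **11** (1965), 261–277.
10. O. B. WIDLUND, On the rate of convergence of an alternating direction implicit method in a noncommutative case, *Math. Comp.* **20** (1966), 500–515.
11. H. S. PRICE AND R. S. VARGA, "Recent Numerical Experiments Comparing Successive Overrelaxation Iterative Methods with Implicit Alternating Direction Methods," report, Gulf Research and Development Co., Pittsburgh, 1962.
12. M. DEREZIŃSKI, E. N. EPPERLY, AND R. A. MEYER, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842, 2026.
13. M. MINSKY AND S. PAPERT, "Perceptrons," MIT Press, Cambridge, Mass., 1969.
14. N. NISAN AND M. SZEGEDY, On the degree of Boolean functions as real polynomials, *Comput. Complexity* **4** (1994), 301–313.
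15. R. BEALS, H. BUHRMAN, R. CLEVE, M. MOSCA, AND R. DE WOLF, Quantum lower bounds by polynomials, *J. Assoc. Comput. Mach.* **48** (2001), 778–797.
16. M. D. DONSKER AND S. R. S. VARADHAN, On the number of distinct sites visited by a random walk, *Comm. Pure Appl. Math.* **32** (1979), 721–747.
17. G. F. LAWLER, "Intersections of Random Walks," Birkhäuser, Boston, 1991.
18. R. T. ROCKAFELLAR, "Convex Analysis," Princeton University Press, Princeton, N.J., 1970.
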